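# Halving the Rademacher penalty, and its exact asymptotic price at fixed VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical data-dependent bound on the error of a binary classifier charges the full Rademacher Complexity, although half of it equals the expected uniform deviation when the labels are pure noise. We ask by how much other labels can exceed this half. For $n$ i.i.d. samples, the excess is at most $14/n$ times the VC entropy, which yields a fully empirical bound with a halved penalty. For each fixed $d$, the largest excess over all distributions and all classes of VC dimension at most $d$ is $(\frac13+o(1))\,d\log n/n$ as $n\to\infty$. One ingredient is a sharp form of Bernstein's maximal inequality for compound Poisson vectors with bounded jumps: its square-root term can be replaced by the true expected Gaussian maximum, with the constant $1/3$ unchanged.

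*Keywords:* Error estimation; Rademacher complexity; Symmetrization; Gaussian comparison

## 1. Introduction

A finite-sample guarantee for a classifier usually rests on a bound for the largest gap between true and empirical error in its hypothesis space. Vapnik (1998) controls this gap by counting the labelings that the space can produce. The resulting bounds contain *slow* terms, of order $n^{-1/2}$, and *fast* terms, of order $n^{-1}$, up to logarithms.

The Rademacher Complexity gives a finer slow term, which can be computed from the sample (Bartlett & Mendelson, 2002; Koltchinskii, 2001). Oneto, Ghio, Anguita, and Ridella (2013) used its self bounding property to reduce the cost of estimating it. Their analysis starts from the usual symmetrization inequality, which contains a factor two. They also note that the complexity does not depend on the labels. In fact, it is exactly twice the expected gap under random labels.

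This suggests a question: *how much worse than random labels can the true labels be?* The answer is the price of halving the penalty.

For a fixed VC class and a fixed distribution, the central limit theorem shows that the price is $o(n^{-1/2})$, without a rate (Dudley, 1978; Giné & Zinn, 1984). Kashlak (2016) replaces the factor two by an additive measure of the asymmetry of the distribution. Quantitative Gaussian comparisons for suprema were given by Talagrand (2002) and by Chernozhukov, Chetverikov, and Kato (2014), with remainders polynomially larger than $n^{-1}$. Central limit theorems at or near the Berry–Esseen rate are now available for degenerate covariances (Chernozhukov, Chetverikov, Kato, & Koike, 2026; Fang, Koike, Liu, & Zhao, 2023; Lopes & Masini, 2026). They make a fast remainder plausible. However, they concern probabilities of rectangles and, to our knowledge, do not determine the constant in the remainder of an expected maximum.

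In this paper we show that, for each fixed VC dimension $d$, the worst-case price is
$$\Big(\frac13+o(1)\Big)\frac{d\log n}{n}.$$
The constant comes from two comparisons, made after reducing to $M$ classifiers and a Poisson sample size. Arbitrary labels exceed the expected Gaussian maximum by at most $\frac13\log M$. Random labels fall short of it by only $o(\log M)$, provided that the VC dimension is bounded.

Section 2 fixes the setting, and Section 3.1 collects known results. Section 3.2 proves the first comparison, and Section 3.3 derives explicit bounds for every $n$. Section 3.4 proves the second comparison, and Section 3.5 determines the price. Section 4 compares the bounds.

## 2. The learning framework

The samples $(\boldsymbol x_i,y_i)$, $i\le n$, are drawn independently from a distribution $\mu$ on $\mathcal X\times\{\pm1\}$. The class $\mathcal H$ consists of measurable maps $h:\mathcal X\to\{\pm1\}$, and is taken to be countable to avoid questions of measurability. The loss is $\ell(h(\boldsymbol x),y)=(1-yh(\boldsymbol x))/2$. Its mean is $L(h)$ and its sample average is $\hat L_n(h)$.

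Logarithms are natural, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. For a vector $a$, we write $\max a$ for its largest coordinate. The derivative in direction $v$ is $\partial_v$.

## 3. Halved Rademacher bounds

### 3.1. The classical bound

**Definition 1.** The uniform deviation and the Rademacher Complexity are
$$\hat\delta_n=\sup_{h\in\mathcal H}\,[L(h)-\hat L_n(h)],$$
$$\hat{\mathcal R}_n=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac2n\sum_i\sigma_i\ell(h(\boldsymbol x_i),y_i)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(\boldsymbol x_i).$$

**Definition 2.** The empirical VC entropy $\hat V_n$ is the logarithm of the number of patterns $(h(\boldsymbol x_1),\dots,h(\boldsymbol x_n))$, $h\in\mathcal H$. The VC entropy is $V_n=\mathbb E\hat V_n$.

**Theorem 3.1** (Bartlett & Mendelson, 2002; Koltchinskii, 2001). *We have $\mathbb E\hat\delta_n\le\mathbb E\hat{\mathcal R}_n$ and, with probability at least $1-\delta$,*
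$$\hat\delta_n\le\hat{\mathcal R}_n+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

If the labels are fair coins independent of the inputs, then $L(h)-\hat L_n(h)=\frac1{2n}\sum_iy_ih(\boldsymbol x_i)$, so that $\mathbb E\hat\delta_n=\frac12\mathbb E\hat{\mathcal R}_n$. We measure other labels against this case.

**Definition 3.** The excess deviation is
$$\Gamma_n(\mathcal H)=\mathbb E\hat\delta_n-\tfrac12\mathbb E\hat{\mathcal R}_n .$$
Its supremum over all input spaces, distributions and classes of VC dimension at most $d$ is $\Gamma_{n,d}$.

We shall use the following known facts.

**Lemma 3.2.**

(a) *If $t>0$ and $\log\mathbb Ee^{tZ_j}\le c$ for $j\le M$, then $\mathbb E\max_jZ_j\le(\log M+c)/t$.*

(b) *Both $n\hat{\mathcal R}_n$ and $\hat V_n/\log2$ are self bounding: deleting a sample lowers the value by an amount in $[0,1]$, and these amounts sum to at most the value. Such a variable $Z$ satisfies $\mathbb P(Z<\mathbb EZ-\sqrt{2t\,\mathbb EZ})\le e^{-t}$* (Boucheron, Lugosi, & Massart, 2013, Sections 3.3 and 6.7).

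(c) *Let $Z$ be a function of independent variables with $Z(x)-Z(x')\le\sum_ic_i(x)\mathbf 1\{x_i\ne x_i'\}$, where $c_i\ge0$. Then $\mathbb P\big(Z<\mathbb EZ-\sqrt{2t\,\mathbb E\sum_ic_i^2}\big)\le e^{-t}$* (Boucheron et al., 2013, Theorem 8.6).

(d) *If $\mathcal H$ has VC dimension at most $d\le n$, then $\hat V_n\le d\log(en/d)$* (Vapnik, 1998).

(e) *If $U\subset\{0,1\}^m$ has VC dimension at most $d$, the graph joining its elements at Hamming distance one has an orientation with all out-degrees at most $d$* (Haussler, 1995).

(f) *For every $d$ and $\eta>0$ there is $N(d,\eta)<\infty$ with the following property. If the rows of a binary matrix have VC dimension at most $d$, and $q$ is a probability on the rows, then the columns can be split into at most $N(d,\eta)$ cells of $L_1(q)$-diameter at most $\eta$.* This combines the bound on the dual VC dimension of Assouad (1983) with the covering bound of Dudley (1978).

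### 3.2. Bernstein's inequality with the Gaussian maximum

**Definition 4.** Let $\nu$ be a finite measure with bounded support in $\mathbb R^M$. The vector $S_s$ is the sum of the points of a Poisson process of intensity $s\nu$, minus its mean. The vector $G_s$ is centered Gaussian with the same covariance, $s\int vv^\top d\nu$. We write $S=S_1$ and $G=G_1$. The vector $\tilde S$ is the sum of the points of a Poisson process of intensity $\nu$, each multiplied by an independent uniform sign.

We smooth the maximum by
$$F_\beta(a)=\beta^{-1}\log\sum_je^{\beta a_j},\qquad \pi=\nabla F_\beta .$$
Thus $0\le F_\beta(a)-\max a\le\beta^{-1}\log M$, and $\pi$ is a probability vector with positive log-concave coordinates.

**Lemma 3.3.** *Let $\phi(a)=\mathbb EF_\beta(a+G_s)$. Fix $a$, and put $q=\nabla\phi(a)$ and $Q=\nabla^2\phi(a)$. Then*
$$(Qw)_j=\sum_kb_{jk}(w_j-w_k),\qquad b_{jk}=b_{kj}>0,\qquad\sum_kb_{jk}=\beta q_j.\tag{2}$$
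*Moreover, with $r_j=(Qw)_j/q_j$,*
$$\partial_j\phi(a+\theta w)\le q_je^{\theta r_j}\quad\text{for all }\theta\in\mathbb R.\tag{3}$$

*Proof.* Differentiation gives (2) with $b_{jk}=\beta\,\mathbb E(\pi_j\pi_k)(a+G_s)$. Gaussian convolution preserves log-concavity (Prékopa, 1973). Hence $\log\partial_j\phi$ lies below its tangent plane at $a$, which is (3). ∎

**Theorem 3.4.** *If $|v_j-v_k|\le1$ for all $j,k$ and all $v$ in the support of $\nu$, then*
$$\mathbb E\max S\le\mathbb E\max G+\tfrac13\log M.\tag{4}$$
*If, in addition, all these differences belong to $\{-1,0,1\}$, then*
$$\mathbb E\max G\le\mathbb E\max S+\tfrac23\log M.\tag{5}$$

Section 3.5 shows that the constant in (4) is optimal. The proof borrows the doubling of variables from the theory of viscosity solutions (Crandall, Ishii, & Lions, 1992).

*Proof. Step 1: reduction to one jump.* For (4), take $(A_s,A_s')=(S_s,G_s)$ and $\alpha=3$. For (5), take $(A_s,A_s')=(G_s,S_s)$ and $\alpha=3/2$. Given $\beta,\varepsilon>0$, define for $s\in[0,1]$
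$$f_s(a)=\mathbb EF_\alpha(a+A_s),\qquad g_s(a')=\mathbb EF_\beta(a'+A_s'),$$
$$W(s,a,a')=f_s(a)-g_s(a')-F_\alpha(a-a')-\varepsilon s.$$
It suffices to prove $W\le0$: evaluate at $(1,0,0)$ and let $\beta\to\infty$, $\varepsilon\to0$. We use induction on $M$. The case $M=1$ is trivial, and deleting a coordinate preserves the hypotheses.

Suppose that $\sup W>0$. Adding a constant vector to $a$ or to $a'$ does not change $W$, so we may take a maximizing sequence with $\max a=\max(a-a')=0$. Along it, $a'\ge a$, the values $f_s(a)$ are bounded, and $W\le f_s(a)-\max a'$. Hence $\sup W$ is finite and $a'$ is bounded above.

Suppose that some $a_j\to-\infty$ along a subsequence. Deleting coordinate $j$ then changes $f_s(a)$ by $O(e^{\alpha a_j})$, uniformly in $s$, and can only decrease $g_s(a')$ and $F_\alpha(a-a')$. This contradicts the induction hypothesis. The sequence is therefore bounded, and the supremum is attained at some $(s,a,a')$.

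Here $s>0$, because $F_\alpha(a)\le\max a'+F_\alpha(a-a')$. Maximality gives
$$\partial_sf_s(a)-\partial_sg_s(a')\ge\varepsilon\tag{6}$$
and $\nabla f_s(a)=\nabla g_s(a')=\nabla F_\alpha(a-a')=:q$. It also gives, for all vectors $u,w$,
$$f_s(a+u)-f_s(a)\le g_s(a'+w)-g_s(a')+\frac1\alpha\log\sum_jq_je^{\alpha(u_j-w_j)}.\tag{7}$$

For a Poisson average $\phi$, the time derivative is $\int[\phi(\cdot+v)-\phi-\partial_v\phi]\,d\nu$. For a Gaussian average it is $\frac12\int\partial_v^2\phi\,d\nu$. We contradict (6) by comparing the integrands for each $v$. Neither changes when a constant vector is added to $v$, so we assume $\min_jv_j=0$ and $v\ne0$.

*Step 2: proof of (4).* Now $v\in[0,1]^M$. Put $Q=\nabla^2g_s(a')$. Since $3\operatorname{diag}(q)+Q$ is positive definite, there is a vector $w$ with
$$v=w+r/3,\qquad r_j=(Qw)_j/q_j .$$
At an index minimizing $w$, (2) gives $r_j\le0$, hence $w_j\ge v_j\ge0$. If this minimum were zero, then $r_j=0$, and (2) would force $w=v=0$. So every $w_j$ is positive and every $r_j$ is less than $3$. Also $\sum_jq_jr_j=0$.

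Let $\psi(r)=(e^r-1-r)/r^2=\int_0^1(1-t)e^{tr}dt$. Integrating (3) over $\theta\in[0,1]$ gives
$$g_s(a'+w)-g_s(a')\le\langle q,v\rangle+\sum_jq_jr_jw_j\psi(r_j).$$
Furthermore, $\log\sum_jq_je^{r_j}\le\sum_jq_jr_j^2\psi(r_j)$. Thus (7), with $u=v$, yields
$$f_s(a+v)-f_s(a)-\langle q,v\rangle\le\sum_jq_jr_jv_j\psi(r_j).\tag{8}$$

Put $z=r/3$, and let $\zeta$ be its positive part. The discrete Picone inequality states that
$$(\zeta_j-\zeta_k)^2\ge(w_j-w_k)\big(\zeta_j^2/w_j-\zeta_k^2/w_k\big);$$
indeed, the difference is $w_jw_k(\zeta_j/w_j-\zeta_k/w_k)^2$. Summing with the weights $b_{jk}$ gives
$$z^\top Qz\ge\zeta^\top Q\zeta\ge\sum_jq_jr_j\zeta_j^2/w_j .$$
Since $v^\top Qv=\sum_jq_jr_j(w_j+2z_j)+z^\top Qz$, we obtain
$$v^\top Qv\ge\sum_{r_j>0}q_jr_j\frac{v_j^2}{w_j}+\sum_{r_j\le0}q_jr_j\Big(v_j+\frac{r_j}3\Big).\tag{9}$$

If $r_j>0$, comparison of power series gives $2\psi(r_j)\le(1-r_j/3)^{-1}\le v_j/w_j$. If $r_j\le0$, convexity of $\psi$ gives $2v_j\psi(r_j)\ge v_j(1+r_j/3)\ge v_j+r_j/3$. By (9), the right side of (8) is therefore at most $\frac12v^\top Qv$. This contradicts (6).

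*Step 3: proof of (5).* Now $v\in\{0,1\}^M$. Put $Q=\nabla^2f_s(a)$ and $J=\{j:v_j=0\}$. For $j\in J$, let $\rho_j=-(Qv)_j/q_j$. By (2), $0<\rho_j\le3/2$ and $v^\top Qv=\sum_Jq_j\rho_j$.

Let $z_j=-\frac23\rho_j$ on $J$ and $z_j=0$ elsewhere. By (3) and convexity,
$$f_s(a+v)-f_s(a)-\langle q,v\rangle\ge\sum_Jq_j\int_0^1(1-e^{-\theta\rho_j})\,d\theta,$$
$$f_s(a+v+z)-f_s(a+v)\ge-\tfrac23\sum_Jq_j\rho_je^{-\rho_j}.$$
Apply (7) with $u=v+z$ and $w=v$, and use $\log t\le t-1$. This gives
$$g_s(a'+v)-g_s(a')-\langle q,v\rangle\ge\sum_Jq_j\chi(\rho_j),$$
where
$$\chi(\rho)=1-\frac{1-e^{-\rho}}\rho+\frac23\big(1-e^{-\rho}-\rho e^{-\rho}\big)=\frac\rho2+\rho^2\int_0^1\Big[\frac{2t}3-\frac{(1-t)^2}2\Big]e^{-t\rho}dt.$$
The bracket is increasing in $t$ and vanishes at some $t_0$, so $e^{t_0\rho}$ times the integral decreases in $\rho$. The integral is positive at $\rho=3/2$, since $\chi(3/2)=1-e^{-3/2}>3/4$. Hence $\chi(\rho)\ge\rho/2$ on $(0,3/2]$, which again contradicts (6). ∎

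### 3.3. Finite-sample bounds

Two reductions connect Theorem 3.4 with the excess deviation. The first uses the self bounding property to randomize the sample size.

**Lemma 3.5.** *Let $|\mathcal H|=M$, and let $\nu$ be $n$ times the law of the loss vector $\boldsymbol\ell=(\ell(h(\boldsymbol x),y))_{h\in\mathcal H}$. Then*
$$n\Gamma_n(\mathcal H)\le\mathbb E\max(-S)-\mathbb E\max\tilde S+\sqrt{(\log M)/\pi}.$$

*Proof.* Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable of mean $n$. Then
$$\epsilon_n:=\mathbb E(N-n)_+/n=\mathbb E(n-N)_+/n=\mathbb P(N=n)\le(2\pi n)^{-1/2}.$$
Represent $-S$ as $n\mathbb E\boldsymbol\ell-\sum_{i\le N}\boldsymbol\ell_i$. Given the unordered first $n$ samples, its conditional mean is $(1-\epsilon_n)\sum_{i\le n}(\mathbb E\boldsymbol\ell-\boldsymbol\ell_i)$. Jensen's inequality gives $(1-\epsilon_n)\,n\mathbb E\hat\delta_n\le\mathbb E\max(-S)$.

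By Lemma 3.2(b), $k\,\mathbb E\hat{\mathcal R}_k$ is nondecreasing in $k$ and $\mathbb E\hat{\mathcal R}_k$ is nonincreasing. Hence $\mathbb E\max\tilde S\le(1+\epsilon_n)\frac n2\mathbb E\hat{\mathcal R}_n$.

Finally, Hoeffding's lemma and Lemma 3.2(a) bound both $n\mathbb E\hat\delta_n$ and $\frac n2\mathbb E\hat{\mathcal R}_n$ by $\sqrt{(n/2)\log M}$. ∎

**Lemma 3.6.** *Let $k\ge1$ be an integer. Let $\mathcal H'\subset\mathcal H$ contain one representative of each pattern on an independent ghost sample of size $kn$. Then*
$$n\Gamma_n(\mathcal H)\le n\,\mathbb E\,\Gamma_n(\mathcal H')+\frac{4V_{(k+1)n}}{\log(k+1)}.$$

*Proof.* Among pairs $h,h'$ that agree on the ghost sample, let $\Delta$ be the largest number of disagreements on the real sample. Every such pair satisfies $n\mu(h\ne h')\le\mathbb E[\Delta\mid\text{ghost}]$. Passing to $\mathcal H'$ therefore lowers $n\mathbb E\hat\delta_n$ by at most $2\mathbb E\Delta$ on average, and it does not increase $\hat{\mathcal R}_n$.

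Condition on the pooled sample and split it at random. Two patterns that differ in $m$ places agree on the ghost part with probability at most $(k+1)^{-m}$. Summing over pairs of patterns bounds the conditional mean of $(k+1)^\Delta$ by $\exp(2\hat V_{(k+1)n})$. Jensen's inequality gives $\mathbb E\Delta\le2V_{(k+1)n}/\log(k+1)$. ∎

**Theorem 3.7.** *For every $\mathcal H$, $\mu$ and $n$,*
$$\mathbb E\hat\delta_n\le\tfrac12\mathbb E\hat{\mathcal R}_n+\frac{14V_n}n.\tag{10}$$
*If $|\mathcal H|=M$, then*
$$\mathbb E\hat\delta_n\le\tfrac12\mathbb E\hat{\mathcal R}_n+\frac{\log M+\sqrt{(\log M)/\pi}}n.\tag{11}$$

*Proof.* The vectors $-S$ and $\tilde S$ are the centered Poisson sums of the reflected and symmetrized versions of $\nu$, and both have the covariance of $G$. Applying (4) to the first and (5) to the second in Lemma 3.5 proves (11).

The numerator in (11) is at most $1.7\log M$. Lemma 3.6 with $k=1$, together with $V_{2n}\le2V_n$, gives $n\Gamma_n\le(1.7+8/\log2)V_n\le14V_n$. ∎

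These bounds depend on $\mu$, but they have fully empirical versions.

**Theorem 3.8.** *With probability at least $1-\delta$,*
$$\hat\delta_n\le\tfrac12\hat{\mathcal R}_n+\sqrt{\frac{\log(3/\delta)}{2n}}+\frac{29\hat V_n+21\log(3/\delta)}n.\tag{12}$$
*If $|\mathcal H|=M$ and $t=\log(2/\delta)$, then, with probability at least $1-\delta$,*
$$\hat\delta_n\le\tfrac12\hat{\mathcal R}_n+\sqrt{\frac t{2n}}+\frac{\log M+(\sqrt t+\pi^{-1/2})\sqrt{\log M}}n.\tag{13}$$

*Proof.* Let $Z=n\hat{\mathcal R}_n$, let $h_\sigma$ be a maximizer in its definition, and put $a_i=\mathbb E_\sigma\sigma_ih_\sigma(\boldsymbol x_i)$. Then $Z=\sum_ia_i$. Adding samples cannot decrease $Z$, so changing the samples indexed by a set $I$ lowers it by at most $\sum_{i\in I}|a_i|$. By Lemma 3.2(a),
$$\sum_ia_i^2=\mathbb E_\sigma\sum_ia_i\sigma_ih_\sigma(\boldsymbol x_i)\le\Big(2\hat V_n\sum_ia_i^2\Big)^{1/2}.$$
Thus $\sum_ia_i^2\le2\hat V_n$. Apply Lemma 3.2(c) to $Z$ and McDiarmid's inequality to $\hat\delta_n$. For any $t>0$, with probability at least $1-2e^{-t}$,
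$$\hat\delta_n\le\tfrac12\hat{\mathcal R}_n+\sqrt{\frac t{2n}}+\Gamma_n(\mathcal H)+\frac{\sqrt{tV_n}}n.\tag{14}$$
With (11), this proves (13).

By Lemma 3.2(b), $V_n\le2\hat V_n+2t\log2$ with probability at least $1-e^{-t}$. On this event, $14V_n+\sqrt{tV_n}\le29\hat V_n+21t$. Taking $t=\log(3/\delta)$ proves (12). ∎

### 3.4. Random labels and the Gaussian maximum

Two thirds of the leading constant in (11) come from (5). For symmetric jumps and bounded VC dimension, this part can be made negligible.

**Theorem 3.9.** *For every $d\ge1$ and $\varepsilon>0$ there is $C(d,\varepsilon)<\infty$ with the following property. Let $\nu$ be a finite measure on $\{0,1\}^M$, and suppose that the functions $v\mapsto v_j$, $j\le M$, have VC dimension at most $d$ on its support. Then*
$$\mathbb E\max G\le\mathbb E\max\tilde S+\varepsilon\log M+C(d,\varepsilon).$$

We interpolate between the two vectors, as is done for sparse random graphs (Dembo, Montanari, & Sen, 2017), and split the derivative according to the distance between two competing indices. The average over $\beta$ in the last step is borrowed from spin glass theory (Aizenman & Contucci, 1998).

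*Proof.* Assume $M\ge2$, and put $\Lambda=\log M$. Fix $\beta_0\ge1$, and let $\beta\in[\beta_0,2\beta_0]$. Constants denoted by $C$ depend only on $d$ and $\beta_0$. Sums over $v$ run over the support of $\nu$, and $\nu_v=\nu(\{v\})$.

*Step 1: interpolation.* For $s\in(0,1)$, take independent Poisson variables $N_v^\pm$ of mean $(1-s)\nu_v/2$ and centered Gaussian variables $\gamma_v$ of variance $s\nu_v$. Put
$$\xi_v=N_v^+-N_v^-+\gamma_v,\qquad X=\sum_v\xi_vv,\qquad Y=\sum_v(N_v^+-N_v^-)v.$$
Let $\Theta$ be an independent variable, equal to $0$ with probability $s$ and uniform on $[-1,1]$ otherwise. For smooth bounded $U$ with bounded gradient, Gaussian and Poisson integration by parts give
$$\mathbb E[\xi_vU(X)]=\nu_v\,\mathbb E\,\partial_vU(X+\Theta v).\tag{15}$$

Define
$$B_{jk}(a)=\mathbb E(\pi_j\pi_k)(a+G_s),\qquad P_{jk}=\mathbb EB_{jk}(Y),\qquad D_{jk}=\nu\{v:v_j\ne v_k\}.$$
Each $B_{jk}$ is log-concave, and $P$ is a symmetric probability on pairs of indices.

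Let $\Phi(s)=\mathbb EF_\beta(X)$. Then
$$\Phi'(s)=\tfrac12\sum_v\nu_v\,\mathbb E\big[\partial_v^2F_\beta(X)-F_\beta(X+v)-F_\beta(X-v)+2F_\beta(X)\big].$$
Since $\partial_v^2F_\beta=\frac\beta2\sum_{j,k:\,v_j\ne v_k}\pi_j\pi_k$, Taylor's formula gives $\Phi'=\frac\beta4\sum_{j,k}T_{jk}$, where
$$T_{jk}=\sum_{v:\,v_j\ne v_k}\nu_v\int_0^1(1-\theta)\,\mathbb E\big[2B_{jk}(Y)-B_{jk}(Y+\theta v)-B_{jk}(Y-\theta v)\big]d\theta.$$
Consequently,
$$\mathbb E\max G-\mathbb E\max\tilde S-\frac\Lambda{\beta_0}\le\frac\beta4\int_0^1\sum_{j,k}T_{jk}\,ds.\tag{16}$$
Dropping the negative terms in $T_{jk}$ gives the crude bound
$$T_{jk}\le D_{jk}P_{jk}.\tag{17}$$

*Step 2: near pairs.* Fix $j,k$ and $\eta\in(0,1)$. Let $\mathbb E^*$ be expectation under the density $(\pi_j\pi_k)(X)/P_{jk}$. Apply Lemma 3.2(f), with $q=\mathbb E^*\pi(X)$, to split the support of $\nu$ into at most $N(d,\eta)$ cells.

For $v$ in a cell $c$, let $\bar v$ be the $\nu$-average of that cell, and put $u=v-\bar v$. Then $|u_l|\le1$ and $\mathbb E^*\sum_l\pi_l(X)|u_l|\le\eta$.

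Shifting each $\gamma_{v'}$, $v'\in c$, by $\theta\nu_{v'}/\nu(c)$ shifts $X$ by $\theta\bar v$. With $Z=\sum_{v'\in c}\gamma_{v'}/(s\nu(c))$, the Gaussian change of measure gives
$$\frac{\mathbb EB_{jk}(Y+\theta v)}{P_{jk}}=\mathbb E^*\exp\Big(\theta Z-\frac{\theta^2}{2s\nu(c)}+\beta\theta(u_j+u_k)-2\log\sum_l\pi_l(X)e^{\beta\theta u_l}\Big).$$
For $|\theta|\le1$, the logarithm is at most $e^\beta\sum_l\pi_l(X)|u_l|$. Use $e^t\ge1+t$ and add the formulas for $\pm\theta$. The linear terms cancel, and the sum is at least $2-1/(s\nu(c))-4e^\beta\eta$. Hence
$$T_{jk}\le P_{jk}\big(N(d,\eta)/s+C\eta D_{jk}\big).$$
We use this bound for $s\ge\eta$ and (17) for $s<\eta$. For any $K\ge3$, we get
$$\int_0^1\sum_{D_{jk}\le K\Lambda}T_{jk}\,ds\le C\eta K\Lambda+N(d,\eta)\log(1/\eta).\tag{18}$$

*Step 3: distant pairs are rare.* Let $\mathcal P_D=\{(j,k):D<D_{jk}\le2D\}$ and $w_D=\sum_{\mathcal P_D}P_{jk}$. We claim that
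$$w_D\le C\sqrt{\Lambda/D}.\tag{19}$$
Define
$$p_j=\sum_kP_{jk},\qquad\rho_j(v)=\frac1{p_j}\sum_{k:\,v_k\ne v_j}P_{jk},\qquad I_j=\sum_v\nu_v\rho_j(v)^2,\qquad I=\sum_jp_jI_j,$$
and let $Z_j=\sum_v\xi_v(2v_j-1)\rho_j(v)$.

We have $(2v_j-1)\partial_v\pi_j=\beta\sum_{k:\,v_k\ne v_j}\pi_j\pi_k$. Also, $\pi_j(X+\Theta v)\ge e^{-\beta}\pi_j(X)$. Hence (15) gives $\mathbb E\sum_j\pi_j(X)Z_j\ge\beta e^{-2\beta}I$.

For $0<t\le1$ we have $\log\mathbb Ee^{tZ_j}\le t^2I_j$, because $\cosh y-1\le y^2$ on $[-1,1]$. By Lemma 3.2(a),
$$(t\beta e^{-2\beta}-t^2)I\le\mathbb E\max_j(tZ_j-t^2I_j)\le\Lambda.$$
Taking $t=\beta e^{-2\beta}/2$ gives $I\le C\Lambda$.

Now draw a Poisson sample $v^1,\dots,v^m$ of intensity $\nu/D$. Orient the graph of the patterns $(v_j^1,\dots,v_j^m)$, $j\le M$, as in Lemma 3.2(e). A pair in $\mathcal P_D$ has adjacent patterns with probability at least $2e^{-2}$. By symmetry, half of the $P$-weight of the adjacent ordered pairs $(j,k)$ is oriented from $j$ to $k$.

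For fixed $j$, the outgoing edges involve at most $d$ sample points. Their weight is thus at most $p_j\big(d\sum_i\rho_j(v^i)^2\big)^{1/2}$. Summing over $j$ and using Jensen's inequality gives $e^{-2}w_D\le\sqrt{dI/D}$, which proves (19).

*Step 4: a gradient estimate.* We claim that, for $|\theta|\le1$,
$$\mathbb E\sum_{\mathcal P_D}\sum_v\nu_v\frac{(\partial_vB_{jk})^2}{B_{jk}}(Y+\theta v)\le\frac{C\Lambda\sqrt{w_D}}s.\tag{20}$$

First let $B(a)=\mathbb EU(a+G_s)$, where $0<U\le1$. Let $g$ be the standard Gaussian vector with coordinates $\gamma_v/\sqrt{s\nu_v}$, and let $\bar g$ be its mean under the density $U/B$. Jensen's inequality gives $e^{|\bar g|^2}\le\mathbb Ee^{\langle\bar g,g\rangle}/B=e^{|\bar g|^2/2}/B$. Integration by parts then yields the standard bound
$$\sum_v\nu_v\frac{(\partial_vB)^2}B=\frac{B|\bar g|^2}s\le\frac2sB\log\frac1B.\tag{21}$$

It remains to remove the shift, which depends on $v$. Put $\kappa=1-e^{-\beta|\theta|}$. Let $J=\{l:v_l=0\}$ if $\theta\ge0$, and $J=\{l:v_l=1\}$ otherwise. For some $c\in(0,1]$ independent of $a$,
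$$(\pi_j\pi_k)(a+\theta v)=c\,(\pi_j\pi_k)(a)\Big(1-\kappa\sum_{l\in J}\pi_l(a)\Big)^{-2}.$$
For $\mathbf l=(l_1,\dots,l_m)$, let $B_{jk\mathbf l}(a)=\mathbb E(\pi_j\pi_k\pi_{l_1}\cdots\pi_{l_m})(a+G_s)$. Expanding the last factor gives
$$B_{jk}(a+\theta v)=c\sum_{m\ge0}(m+1)\kappa^m\sum_{\mathbf l\in J^m}B_{jk\mathbf l}(a).$$
The series and its derivative converge uniformly. By the Cauchy–Schwarz inequality,
$$\frac{(\partial_vB_{jk})^2}{B_{jk}}(a+\theta v)\le\sum_{m\ge0}(m+1)\kappa^m\sum_{\mathbf l\in\{1,\dots,M\}^m}\frac{(\partial_vB_{jk\mathbf l})^2}{B_{jk\mathbf l}}(a).$$

Sum over $v$ with weights $\nu_v$, and apply (21) at $a=Y$. For each $m$, there are at most $M^{m+2}$ terms $B_{jk\mathbf l}(Y)$ with $(j,k)\in\mathcal P_D$, and their expected sum is $w_D$. By concavity of $B\log(1/B)$, the left side of (20) is at most
$$\frac2s\sum_{m\ge0}(m+1)\kappa^mw_D\log\frac{M^{m+2}}{w_D}.$$
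Since $\kappa\le1-e^{-2\beta_0}$, $w_D\le1$ and $\Lambda\ge\log2$, this proves (20).

*Step 5: distant pairs.* Let $D\ge3\Lambda$. By log-concavity,
$$R_{jk,v}:=\frac{(\partial_vB_{jk})^2}{B_{jk}}-\partial_v^2B_{jk}\ge\max(0,-\partial_v^2B_{jk}).$$
By Taylor's formula, the bracket in $T_{jk}$ is at most $\int_{-1}^1R_{jk,v}(Y+tv)\,dt$. Therefore
$$T_{jk}\le\frac1{1-s}\sum_v\nu_v\,\mathbb ER_{jk,v}(Y+\Theta v).$$

The function $U=\sum_{\mathcal P_D}\pi_j\pi_k$ depends on $\beta$ and $X$ only through $\beta X$. Hence (15), applied to each $\partial_vU$, gives
$$\sum_{\mathcal P_D}\sum_v\nu_v\,\mathbb E\,\partial_v^2B_{jk}(Y+\Theta v)=\mathbb E\langle X,\nabla U(X)\rangle=\beta\,\partial_\beta w_D.$$
Together with (19) and (20), this yields
$$\sum_{\mathcal P_D}T_{jk}\le\frac{C\Lambda(\Lambda/D)^{1/4}}{s(1-s)}-\frac{\beta\,\partial_\beta w_D}{1-s}.$$

Integrate against $d\beta/\beta$ over $[\beta_0,2\beta_0]$. By (19), the last term contributes at most $C\sqrt{\Lambda/D}/(1-s)$, which is absorbed by the first. Use this estimate for $s\in[\Lambda/D,1-\Lambda/D]$, and use (17) and (19) elsewhere. We obtain
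$$\int_{\beta_0}^{2\beta_0}\!\!\int_0^1\sum_{\mathcal P_D}T_{jk}\,ds\,\frac{d\beta}\beta\le C\Lambda(\Lambda/D)^{1/4}\log(D/\Lambda).\tag{22}$$

Finally, integrate (16) against $d\beta/\beta^2$. Bound the near pairs by (18), and sum (22) over $D=2^iK\Lambda$, $i\ge0$. The result is
$$\mathbb E\max G-\mathbb E\max\tilde S\le\Big(\frac1{\beta_0}+\frac{C\log K}{K^{1/4}}+C\eta K\Big)\Lambda+CN(d,\eta)\log\frac1\eta.$$
Choose $\beta_0$, then $K$, then $\eta$, so that each term in the parentheses is at most $\varepsilon/3$. ∎

### 3.5. The price of halving

**Theorem 3.10.** *For every fixed $d\ge1$,*
$$\lim_{n\to\infty}\frac{n\,\Gamma_{n,d}}{d\log n}=\frac13.\tag{23}$$
*Moreover, $\Gamma_{n,d}\le14\frac dn\log\frac{en}d$ for all $n\ge d$, and $\Gamma_{n,d}\ge(\frac13-o(1))\frac dn\log\frac nd$ as $n/d\to\infty$, uniformly in $d$.*

*Proof. Upper bounds.* The explicit bound follows from (10) and Lemma 3.2(d).

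For (23), fix $k$ and $\varepsilon$. The class $\mathcal H'$ of Lemma 3.6 has $M$ elements, with $\log M\le d\log(ekn/d)$. Its loss functions have VC dimension at most $d$, since fixed labels only flip coordinates of the patterns. Lemma 3.5, inequality (4) and Theorem 3.9 give
$$n\Gamma_n(\mathcal H')\le(\tfrac13+\varepsilon)\log M+\sqrt{(\log M)/\pi}+C(d,\varepsilon).$$
By Lemma 3.6, the upper limit in (23) is at most $\frac13+\varepsilon+4/\log(k+1)$. Let $\varepsilon\to0$ and $k\to\infty$.

*Lower bound.* Let $\tau=\log(n/d)\to\infty$, and put
$$m=\lceil\tau^2\rceil,\qquad K=\lfloor n/(dm)\rfloor,\qquad\Lambda=\log K\sim\tau,\qquad t=\sqrt{2\Lambda/m}.$$
Take $d$ blocks of $K$ points, each point having probability $m/n$, and put the remaining mass on one further point. All labels are $+1$. A classifier chooses one point in each block and predicts $+1$ exactly on those $d$ points. This class has VC dimension at most $d$.

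Let $N_1,\dots,N_K$ be the sample counts in one block, and let $Z_j$ be the sum of the signs $\sigma_i$ attached to its $j$th point. Then
$$n\Gamma_n=d\,\big[\mathbb E\max_j(N_j-m)-\mathbb E\max_jZ_j\big].$$
By Lemma 3.2(a),
$$\mathbb E\max_jZ_j\le\frac{\Lambda+m(\cosh t-1)}t=mt+O(\sqrt\tau).$$

Fix $\varepsilon\in(0,\frac13)$, and let $u=\lfloor mt+(\frac13-\varepsilon)\Lambda\rfloor$. Since $(m+u)^2/n\to0$, Stirling's formula gives
$$\log\mathbb P(N_1=m+u)=-\frac{u^2}{2m}+\frac{u^3}{6m^2}+O(\log\tau)=-\Lambda+\varepsilon t\Lambda+O(\log\tau).$$
As $t\Lambda\sim\sqrt{2\tau}$, the expected number of indices with $N_j\ge m+u$ eventually exceeds $e^{\varepsilon\sqrt\tau}$.

These events are negatively correlated, because the counts are multinomial. By Chebyshev's inequality, the probability that none occurs is at most $e^{-\varepsilon\sqrt\tau}$. Hence
$$\mathbb E\max_j(N_j-m)\ge u-(m+u)e^{-\varepsilon\sqrt\tau}=u-o(1).$$
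It follows that $n\Gamma_n\ge(\frac13-\varepsilon-o(1))\,d\tau$. ∎

The same computation applies to $K$ independent Poisson counts of mean $m$, for which $\mathbb E\max G\le\sqrt{2m\Lambda}=mt$. Thus the constant $1/3$ in (4) is also optimal.

## 4. Comparison of the bounds

For fixed $d$ and $\delta$, (14) and (23) show that, with probability at least $1-\delta$,
$$L(h)-\hat L_n(h)\le\tfrac12\hat{\mathcal R}_n+\sqrt{\frac{\log(2/\delta)}{2n}}+\Big(\frac13+o(1)\Big)\frac{d\log n}n,\qquad\forall h\in\mathcal H.$$
The $o(1)$ is uniform over distributions and over classes of VC dimension at most $d$. Compared with (1), the complexity term is halved and the confidence term is divided by three, at the cost of a fast term. In the corresponding bound for $\mathbb E\hat\delta_n$, random labels show that $1/2$ cannot be lowered, and Theorem 3.10 shows that $1/3$ then cannot be lowered either.

The gain can appear at moderate sample sizes. Consider all labelings of 20 cells, with 50 samples observed in each cell and $\delta=0.05$. Then $n=1000$, $M=2^{20}$ and $\hat{\mathcal R}_n\approx0.112$.

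| Expression | Value |
|---|---|
| Classical bound (1) | 0.241 |
| $\hat{\mathcal R}_n+\sqrt{\log(1/\delta)/(2n)}$: full penalty, with no cost for estimating it | 0.151 |
| Halved bound (13) | 0.122 |

When the entropy is comparable to $n$, the fast terms dominate and (1) remains preferable.

Three questions remain open. The best leading constant in (11), for finite classes of unrestricted VC dimension, lies between $1/3$ and $1$. We have not proved that the upper constant $1/3$ persists when $d$ grows with $n$. Finally, we give no explicit rate of convergence in (23).
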